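# Limits of Deep Rewiring: Very sparse networks that only dense training can find

Claude

*Autonomous unpublished manuscript*

## Abstract

Hardware for on-chip learning limits how many connections a network may have at any moment of training. Rewiring algorithms such as DEEP R respect this limit, and on benchmarks they compete with the pruning of dense networks. We prove that they cannot replace pruning in general. We construct classification tasks whose labels are computed without noise by one neuron with $k$ connections. Stochastic gradient descent on a randomly initialized, fully connected ReLU network, followed by magnitude pruning and retraining, solves these tasks in polynomial time and returns a network with $\mathrm{poly}(k)$ connections. In contrast, training with noisy gradients stays near chance for $e^{\Omega(k)}$ examples unless it uses networks almost as large as the dense one. This holds for every architecture, initialization and rewiring rule, even when the dense network is superpolynomially larger than both the solution and a training example. For learners with exact gradients, the same conclusion holds under a linear bound on memory or on the number of connected inputs. The lower bounds need no complexity assumption.

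## 1 Introduction

A network that fits on a chip after training need not have fitted during training. Magnitude pruning (Han et al., 2015) produces very small networks, but it starts from a large one. Bellec et al. (2018) therefore introduced DEEP R, which keeps the number of connections fixed and moves them while it follows a noisy gradient. Later algorithms use other rules for moving connections (Mocanu et al., 2018; Evci et al., 2020). Their success suggests that the resources needed for training might be governed by the size of the solution alone.

The brain uses both strategies. It rewires synapses throughout life, but during development it also builds many more synapses than it keeps (Chechik et al., 1998). One may ask whether such a temporary excess achieves something that patient rewiring cannot.

Known lower bounds do not settle this question. Those for masks chosen before training do not apply to rewiring. Memory lower bounds for sparse linear models disappear when polynomially more examples are available. Memory lower bounds for sparse parities persist, but these tasks also defeat noisy gradient descent on dense networks. What is missing is a task that ordinary dense training solves and that no sparse training can solve.

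In this article we construct such tasks. Their error landscape contains a path of descent that leads from a random initialization to a sparse solution. The first part of the path runs through dense weight vectors, and the last part cannot be located without knowing the solution. A dense neuron follows the whole path. A learner that is too small to represent the dense part receives an exponentially small amount of information about where the path ends.

We show that the size required for training can exceed every polynomial in the size of the solution and the length of an example. The lower bound covers networks of any depth and rewiring rules with unlimited computation, and it matches the size of the dense network up to polylogarithmic factors.

## 2 Rewiring and pruning under a connectivity bound

We consider online learning, in which every training example $(x,y)$, with $y\in\{-1,1\}$, is a fresh sample. The goal is a classifier with small test error.

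**The task:** An input $x=(x',x'')$ consists of $d$ signal inputs $x'$ and $M=nV$ context inputs $x''$. We write $N=d+M$. Under the reference distribution $P_0$, the vector $x'$ is standard Gaussian. The context inputs form $n$ groups of size $V$. In group $i$, a uniformly random position $v_i$ carries the value $\sqrt V g_i$ with $g_i$ standard Gaussian, and the other positions are zero. All these variables are independent.

For $V=1$, $P_0$ is the standard Gaussian distribution on $\mathbb R^N$. For large $V$, an input is a short list of $d+n$ numbers and $n$ positions, and a fully connected layer acts as an embedding table.

A task is specified by two unknown orthogonal unit vectors.

- The *teacher* $u$ is sparse. The signal inputs are divided into $k$ equal blocks, and $u$ has one entry $k^{-1/2}$ in each block.
- The *key* $a$ is dense. It has an entry $\pm M^{-1/2}$ at every context input.

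All other entries are zero. The label is the output of one neuron with $k$ connections:

$$y=f(x)=-\operatorname{sign}\cos(\lambda\langle u,x\rangle),\qquad \lambda=6\sqrt k. \tag{1}$$

The key affects only the input distribution. Fix $\varepsilon\in(0,1/4]$, and set $B=k/\varepsilon$, $\zeta=B^{-10}$ and $e_\tau=u\cos\tau+a\sin\tau$. Let $\mu(d\tau)=\pi^{-1}\cos^2\tau\,d\tau$ on $[0,2\pi)$, and define

$$G_1(x)=-\int\cos(2\lambda\langle e_\tau,x\rangle)\,\mu(d\tau),\qquad G_2(x)=\sqrt{2\pi}\,\operatorname{sign}\langle a,x\rangle,\qquad G=\varepsilon G_1+\zeta G_2. \tag{2}$$

In the task $P_{a,u}$, the label is given by Eq. (1) and the input has density

$$\frac{1+f(x)G(x)}{Z} \tag{3}$$

with respect to $P_0$, where $Z$ normalizes. This density lies between $1-2\varepsilon$ and $1+2\varepsilon$. Throughout we assume, for a sufficiently large absolute constant $C_0$, that

$$k\ge C_0\log N,\qquad C_0k\le d\le M,\qquad n\ge B^{C_0}. \tag{4}$$

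**The dense algorithm:** Algorithm 1 follows the train, prune and retrain scheme. It uses the cross-entropy error $\log(1+e^{-yF(x)})$ of the network

$$F(x)=\sum_{j=1}^m o_j\operatorname{relu}(\langle w_j,x\rangle+b_j),\qquad m=\lceil B^5\rceil.$$

> **Algorithm 1** (hyper-parameters are given in Appendix A)
> 1. Initialize the $w_j$ as small Gaussian vectors, the $o_j$ as small numbers of random sign, and the $b_j$ as zero.
> 2. Train the $w_j$ by stochastic gradient descent (SGD) with weight decay.
> 3. In each $w_j$, keep the $k$ entries of largest magnitude.
> 4. Draw the $b_j$ at random and train the $o_j$ by averaged SGD. Output $\operatorname{sign}F$.

**Learners with bounded resources:** A learner has a state. It uses the state to decide what to observe about the next example, and then updates the state. At the end it outputs an arbitrary classifier. It may be randomized, its computation is unlimited, and it knows everything about the task except $a$ and $u$. We consider three restrictions.

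- **(I) Bounded network size.** Fix a family $\mathcal F$ of at most $2^{M/16}$ maps from examples to a Euclidean unit ball of any finite dimension. The learner chooses $\varphi\in\mathcal F$ and observes $\varphi(x,y)+\nu$, where $\nu$ is standard Gaussian. Its memory is unlimited.
- **(II) Bounded number of connected inputs.** The learner chooses at most $0.49N$ inputs, and observes these and the label exactly. Its memory is unlimited.
- **(III) Bounded memory.** The learner observes the whole example, but keeps at most $c_0N$ bits between examples. Here $c_0>0$ is a small absolute constant.

In (I), $\varphi$ stands for the rescaled gradient of the current network. Consider all networks with at most $K\le N$ connections and $\ell$-bit parameters, built from any fixed finite set of unit types. There are $2^{O(K(\ell+\log N))}$ of them. Hence (I) allows a learner to switch freely among all architectures with up to a constant times $M/(\ell+\log N)$ connections. These networks may read the short encoding of the input, and the gradient may include dormant connections.

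The noise in (I) has the same form as in DEEP R. Suppose that single-example gradients are clipped at norm $H$, the batch size is $b$, and the learning rate is $\eta$. Then a DEEP R update at temperature $T\ge\eta H^2/(2b)$ can be simulated by averaging $b$ observations of type (I) and adding further noise. For any positive temperature, this includes all sufficiently small learning rates. Restrictions (II) and (III) also cover training at zero temperature.

## 3 Comparison of pruning and rewiring

**Dense training finds a sparse solution:** For every $a$ and $u$, Algorithm 1 makes polynomially many updates in $N$. It returns a ReLU network with at most $(k/\varepsilon)^6$ connections and

$$\text{expected test error}\le\varepsilon. \tag{5}$$

This remains true if its gradients are clipped and perturbed as in (I). See Theorem 1 in Appendix B.

**Sparse training stays near chance:** Let $a$ and $u$ be independent and uniformly random. Every learner of type (I) that receives at most $e^{k/200}$ examples has

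$$\text{expected test error}\ge\tfrac12-\varepsilon. \tag{6}$$

For $V=1$ and $d=n$, the same holds for types (II) and (III). See Theorem 2 in Appendix C. Since Eq. (4) allows $k$ to be a small power of $N$, the number of examples needed can be $\exp(N^{\Omega(1)})$.

**The training size is not bounded by a polynomial in the solution size:** Fix $\varepsilon$, and take $k=\Theta(\log^2M)$, $d=\Theta(k)$ and $n=\mathrm{poly}(k)$. For weights with polylogarithmic precision, we obtain the following sizes.

| Quantity | Size |
|---|---|
| Nonzero entries of an example | $\operatorname{polylog}M$ |
| Connections after pruning | $\operatorname{polylog}M$ |
| Connections with which noisy SGD succeeds in time $\mathrm{poly}(M)$ | $M\operatorname{polylog}M$ |
| Connections with which every learner of type (I) needs $M^{\Omega(\log M)}$ examples | $M/\operatorname{polylog}M$ |

There are only $e^{O(k)}$ teachers in this case. Thus, up to the constant in the exponent, no rewiring rule of type (I) improves on trying all of them.

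## 4 Convergence properties of dense and sparse training

**Convergence properties of dense training:** While the network output is small, a hidden neuron with positive output weight approximately ascends

$$\mathcal L(w)=\mathbb E_0\big[(f+G)(x)\operatorname{relu}\langle w,x\rangle\big]-\tfrac12|w|^2, \tag{7}$$

where $\mathbb E_0$ is expectation under $P_0$. The term $G_2$ contributes a constant gradient, which turns the neuron towards the key. The term $G_1$ creates a narrow ridge along the circle $\{e_\tau\}$. Because $\mu$ is heaviest at $\pm u$, the ridge rises from the key to the teacher. The neuron climbs it, and its dense component shrinks until pruning can remove it.

**Why sparse training does not converge:** The learner can estimate any chosen entry of the key, so the key is not secret. We therefore compare $P_{a,u}$ with a distribution $P_a$ that reveals the key in the same way but contains no teacher. The difference of the two densities is a superposition of waves. Every wave has a high frequency along $u$ or along $a$.

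A wave of the first kind is hard to detect because the teacher is unknown. A wave of the second kind can only be detected with a substantial part of the key, all of which must be applied to one example. The learner may learn different parts of the key at different times, but each of the three restrictions prevents it from applying enough of them at once. Its behavior on $P_{a,u}$ is therefore almost the same as on $P_a$.

## 5 Discussion

**Related Work:** Frankle & Carbin (2019) found sparse trainable subnetworks by dense training. Evci et al. (2019) observed experimentally that paths of descent to good sparse solutions may have to leave the sparse subspace. Our construction realizes this picture in a form that no training rule can circumvent. Kumar et al. (2024) showed that robust interpolation by sparse networks requires masks that depend strongly on the data, which rewiring is free to produce. Edelman et al. (2023) established trade-offs between width and training time for sparse parities, in which a polynomial loss of width is balanced by a polynomial increase of other resources.

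The closest lower bounds are those of Brown et al. (2022), who proposed memory as an explanation for training large networks before pruning them. Their bounds, like those of Shamir (2014) and Steinhardt & Duchi (2015), decay inversely with the number of examples. Raz (2016) and Kol et al. (2017) proved superpolynomial sample bounds for learning parities with bounded memory. Parities can be learned by precise SGD on specially constructed networks, but they are hard for noisy gradient methods (Abbe & Sandon, 2020). Our separation has a standard network with random initialization on the successful side, and both sides receive the same kind of gradient noise. Steinhardt et al. (2016) simulated statistical query algorithms with memory close to the description length of the data distribution. This explains why our tasks need a long key in addition to the short teacher.

Several ingredients come from earlier work. Periodic neurons were used as hard targets by Song et al. (2017) and Shamir (2018). Input distributions that guide SGD appear in Daniely & Malach (2020), and stepwise learning in Abbe et al. (2022). Dagan & Feldman (2020) used one hidden vector that must be learned before further information becomes accessible. Drawing biases before retraining follows Damian et al. (2022), and restriction (II) is the model of Ben-David & Dichterman (1998). Our treatment of (I) adapts the near-orthogonality argument of Blum et al. (1994). The estimate for (III) is related to the gap-Hamming problem (Chakrabarti & Regev, 2012), and we derive it from an inequality of Beckner (1975).

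**Conclusions:** Connections that are absent from the solution can be indispensable for finding it. A general guarantee for rewiring therefore needs an assumption beyond the existence of a sparse solution, and even beyond the success of pruning.

Our tasks are constructed, and we make no claim about natural data. The lower bounds concern fresh examples, not repeated passes over a stored data set. Some restriction like the noise in (I) is needed for networks much larger than an example, since a learner that stores $O(k\log(d)/\varepsilon)$ examples can search for a consistent teacher offline. Algorithm 1 trains its two layers in succession, and we have not optimized its large polynomial exponents.

## A Methods

**Conventions:** The letters $c,C$ and the notation $O(\cdot)$ refer to absolute constants that do not depend on $C_0$, which is chosen last. By Eq. (4), $k$ and $B$ are large. Every fixed power of $B$ that occurs below is at most $n^{0.1}$, and every term $e^{-ck}$ is at most $N^{-100}$.

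We use $\mathbb E_0[xx^\top]=I$ and $|G|\le1.1\varepsilon$. Under $P_0$, the projections $\langle u,x\rangle$ and $\langle a,x\rangle$ are independent standard Gaussians.

**Hyper-parameters of Algorithm 1:** Let $\sigma_0=\zeta/25$ and $\kappa=N^{-12}$. Initialize independently $w_j\sim\mathcal N(0,\sigma_0^2I/N)$ and $o_j=\pm\kappa$. Step 2 makes $N^{73}$ updates with learning rate $2N^{-60}$, and weight decay adds $\kappa w_j/2$ to each gradient.

In step 4, let $R=\sqrt B$ and $b_j=-|w_j|t_j$, where the $t_j$ are independent and uniform on $[-R-1,R+1]$. Make $N^{12}$ updates with learning rate $N^{-9}$, and average the iterates.

**The noisy variant:** In this variant, the gradient of the cross-entropy error is clipped at norm $\kappa N^3$ in step 2 and at norm $N^3$ in step 4. Gaussian noise with that same standard deviation is then added to each coordinate.

**Fourier expansion of the teacher:** We have

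$$f(x)=\sum_{j\text{ odd}}\hat f_j\,e^{ij\lambda\langle u,x\rangle},\qquad|\hat f_j|=\frac{2}{\pi|j|}. \tag{8}$$

The angle $\lambda\langle u,x\rangle$ modulo $2\pi$ has bounded density. By Parseval's identity, the sum of the terms with $|j|>e^{2k}$ has $L^2(P_0)$ norm at most $Ce^{-k}$. For odd $j$,

$$|j\lambda u+2\lambda e_\tau|\ge\big||j|-2\big|\lambda\ge\lambda. \tag{9}$$

Since $\mathbb E_0[fG_2]=0$, it follows that

$$|Z-1|=\varepsilon\,|\mathbb E_0[fG_1]|\le\sum_{j\text{ odd}}e^{-(|j|-2)^2\lambda^2/2}\le e^{-k}. \tag{10}$$

## B Details to: Convergence properties of dense training

We show that a constant fraction of the hidden neurons converge to the direction of the teacher, and that these neurons suffice after pruning.

**Theorem 1.** *Assume Eq. (4). For every $a$ and $u$, Algorithm 1 and its noisy variant, run on $P_{a,u}$, return a network with at most $(k/\varepsilon)^6$ connections and expected test error at most $\varepsilon$.*

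We first compute the gradient for a standard Gaussian input $\xi$. We then transfer the estimates to $P_0$, analyze the resulting flow, and compare SGD with this flow. Let $\gamma$ be the standard Gaussian density and $\gamma_0=\gamma(0)$.

**Lemma 1.** *Let $h$ be even and bounded. For standard Gaussian $g$ and $|\rho|<1$, set*

$$S(\rho)=-\mathbb E\,h\big(\sqrt{1-\rho^2}\,g\big),\qquad J(\rho)=\int_0^\rho\frac{S'(t)}{t}\,dt.$$

*If $e,w$ are unit vectors with $\langle e,w\rangle=\rho$, then*

$$\mathbb E\big[h(\langle e,\xi\rangle)\,\mathbf 1_{\langle w,\xi\rangle>0}\,\xi\big]=\gamma_0\big(J(\rho)e-S(\rho)w\big). \tag{11}$$

*Proof.* The left side is the gradient in $w$ of

$$\mathbb E[h(\langle e,\xi\rangle)\operatorname{relu}\langle w,\xi\rangle]=|w|\,U(\langle e,w\rangle/|w|).$$

The function $U$ is even, and its Hermite expansion shows that it is analytic on $(-1,1)$. The gradient at a unit vector is $U'e+(U-\rho U')w$.

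Write $w=\rho e+\sigma e'$, where $e'$ is a unit vector orthogonal to $e$ and $\sigma=\sqrt{1-\rho^2}$. Integrating first over $\langle e',\xi\rangle$, we find that the $e'$-component of the left side of Eq. (11) is

$$\int h(t)\gamma(t)\gamma(\rho t/\sigma)\,dt=\gamma_0\int h(t)\gamma(t/\sigma)\,dt=-\gamma_0\sigma S(\rho).$$

Hence $U-\rho U'=-\gamma_0S$. Differentiation gives $\rho U''=\gamma_0S'$. Since $U'(0)=0$, we obtain $U'=\gamma_0J$. ∎

Let $S_1,J_1$ belong to $h(t)=-\operatorname{sign}\cos\lambda t$, and let $S_2,J_2$ belong to $h(t)=-\cos2\lambda t$. With $s=e^{-\lambda^2(1-\rho^2)/2}$, we have

$$S_1=\frac4\pi\sum_{l\ge0}\frac{(-1)^l}{2l+1}s^{(2l+1)^2},\qquad S_2=s^4.$$

Jacobi's identity $\sum_{l\ge0}(-1)^l(2l+1)t^{l(l+1)/2}=\prod_{l\ge1}(1-t^l)^3$, valid for $|t|<1$, gives

$$\frac{S_1'(\rho)}{\rho}=\frac{4\lambda^2}{\pi}\,s\prod_{l\ge1}(1-s^{8l})^3.$$

Thus both pairs satisfy

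$$0\le S\le2s,\qquad0\le J'\le4\lambda^2s,\qquad\rho J(\rho)\ge S(\rho)-S(0). \tag{12}$$

The last inequality uses $\rho/t\ge1$ in the integral that defines $J$. In particular, $J$ is odd and increasing. For these two functions, Eq. (11) extends to $\rho=\pm1$ by continuity.

For Gaussian inputs and orthonormal $u,a$, define

$$\Gamma^\circ(w)=\mathbb E\big[(f+\varepsilon G_1)(\xi)\,\mathbf 1_{\langle w,\xi\rangle>0}\,\xi\big],\qquad\Psi^\circ(w)=\langle w,\Gamma^\circ(w)\rangle.$$

We always decompose a weight vector as $w=qu+pa+r$, with $r$ orthogonal to $u$ and $a$.

**Lemma 2.** *If $|w|=1$ and $q>0$, then*

*(a) $\langle\Gamma^\circ(w),r\rangle\le0$;*

*(b) $|\Gamma^\circ(w)|\le e^{-k}$ if $|r|^2\ge1/3$;*

*(c) $\Psi^\circ(w)\ge-e^{-k}$;*

*(d) $\langle\Gamma^\circ(w),u\rangle\ge q\big(\Psi^\circ(w)+c\varepsilon\lambda^{-3}p^2\,\mathbf 1_{|r|\le1/\lambda}\big)$.*

*Proof.* Put $\rho_\tau=\langle e_\tau,w\rangle$ and $Y=\int J_2(\rho_\tau)e_\tau\,d\mu$. By Lemma 1,

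$$\Gamma^\circ(w)/\gamma_0=J_1(q)u+\varepsilon Y-\Big(S_1(q)+\varepsilon\int S_2(\rho_\tau)\,d\mu\Big)w.$$

Parts (a)–(c) follow from Eq. (12). For (b), note that every correlation that occurs has $\rho^2\le2/3$, so that $s\le e^{-6k}$.

For (d), write $(q,p)=\varrho(\cos\phi,\sin\phi)$ and

$$I_l=\frac1{2\pi}\int_0^{2\pi}J_2(\varrho\cos\tau)\cos(l\tau)\,d\tau.$$

Identify $u$ and $a$ with the complex numbers $1$ and $i$. Since $\mu$ has density $(1+\cos2\tau)/(2\pi)$,

$$Y=I_1e^{i\phi}+\tfrac12I_1e^{-i\phi}+\tfrac12I_3e^{3i\phi}.$$

Therefore $Y=\alpha_u\,qu+\alpha_a\,pa$, where

$$2\varrho\,\alpha_u=3I_1+(4\cos^2\phi-3)I_3,\qquad2\varrho\,\alpha_a=I_1+(4\cos^2\phi-1)I_3.$$

Subtraction gives

$$\varrho(\alpha_u-\alpha_a)=I_1-I_3=\frac2\pi\int_0^{2\pi}J_2(\varrho\cos\tau)\cos\tau\,\sin^2\tau\,d\tau.$$

The integrand is nonnegative, so $\alpha_u\ge\alpha_a$. If $|r|\le1/\lambda$ and $0\le\tau\le1/\lambda$, then $1-\varrho^2\cos^2\tau\le2/\lambda^2$, and Eq. (12) gives $J_2(\varrho\cos\tau)\ge e^{-5}$. Hence $\alpha_u-\alpha_a\ge c\lambda^{-3}$ when $|r|\le1/\lambda$.

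We also have $\alpha_u\ge0$, because $\alpha_u\varrho^2\ge\langle Y,w\rangle=\int\rho_\tau J_2(\rho_\tau)\,d\mu\ge0$. Using $1-q^2\ge p^2$, we conclude that

$$\langle\Gamma^\circ(w),u-qw\rangle/\gamma_0=J_1(q)(1-q^2)+\varepsilon q\big(\alpha_u(1-q^2)-\alpha_ap^2\big)\ge\varepsilon q(\alpha_u-\alpha_a)p^2.$$

This is (d). ∎

We now return to $P_0$. Let

$$\Gamma(w)=\mathbb E_0\big[(f+G)\,\mathbf 1_{\langle w,x\rangle>0}\,x\big],\qquad\Psi(w)=\langle w,\Gamma(w)\rangle.$$

Where $q>0$, the function $\Psi$ is continuously differentiable with gradient $\Gamma$, and $\mathcal L=\Psi-|w|^2/2$. By the Cauchy–Schwarz inequality, $|\Gamma|,|\Gamma^\circ|\le2$, and $\Psi,\Psi^\circ$ are 2-Lipschitz.

Given the positions $v=(v_i)$, let $w^v\in\mathbb R^{d+n}$ consist of the signal weights and the numbers $\sqrt V w_{i,v_i}$. Then $\langle w,x\rangle=\langle w^v,\xi\rangle$ for the standard Gaussian vector $\xi=(x',g_1,\dots,g_n)$. The vectors $u^v,a^v$ are orthonormal, and $\mathbb E_v\langle w^v,z^v\rangle=\langle w,z\rangle$. For $q>0$ and all $z$,

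$$\langle\Gamma(w),z\rangle=\mathbb E_v\langle\Gamma^\circ(w^v),z^v\rangle+\zeta\langle a,z\rangle, \tag{13}$$

where $\Gamma^\circ$ is formed with $u^v,a^v$. To obtain the last term, note that $G_2(\xi)\xi$ is even in $\xi$ and has mean $2a^v$. Its integral over any half-space through the origin is therefore $a^v$.

**Lemma 3.** *If $q>0$, then*

*(a) $\langle\Gamma(w),u\rangle\ge-e^{-k}$;*

*(b) $\langle\Gamma(w),r\rangle\le2|r|/\sqrt n$;*

*(c) if $|r|\le\zeta^4|w|$ and $\chi=q/|w|$, then*

$$\langle\Gamma(w),u\rangle-\chi\Psi(w/|w|)\ge\chi\big(c\varepsilon\lambda^{-3}(1-\chi^2)-2\zeta\big)-e^{-k};$$

*(d) $|\Gamma(w)-\Gamma(z)|\le2(|w-z|/q)^{1/2}$ for all $z$.*

*Proof.* Part (a) follows from Eq. (13) and Lemma 2(c,d).

(b) The vector $r^v$ is the sum of $\langle r^v,a^v\rangle a^v$ and the part of $w^v$ orthogonal to $u^v,a^v$. Lemma 2(a) therefore gives $\langle\Gamma(w),r\rangle\le2\,\mathbb E_v|\langle r^v,a^v\rangle|$. The inner product is a sum of $n$ independent terms with total mean $\langle r,a\rangle=0$. Its variance is at most $\sum_i\mathbb E[Vr_{i,v_i}^2]/n\le|r|^2/n$.

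(c) We may assume $|w|=1$. Put $w_*=qu+pa$. By Markov's inequality, $|r^v|\le\zeta^2$ with probability at least $1-\zeta^4$. On this event, the unit vector $w^v/|w^v|$ has $u^v$-coordinate $\chi(1+O(\zeta^2))$, $a^v$-coordinate $p+O(\zeta^2)$, and a remainder of norm $O(\zeta^2)\le1/\lambda$.

The value $\Psi^\circ(w_*^v)$ does not depend on $v$, so it equals $\Psi(w_*)-\zeta p$. Also $p^2=1-\chi^2-|r|^2$. On the same event, Lemma 2(d) and the Lipschitz bounds give

$$\langle\Gamma^\circ(w^v),u^v\rangle\ge\chi\big(\Psi(w)+c\varepsilon\lambda^{-3}(1-\chi^2)-\zeta-O(\zeta^2)\big).$$

Off the event, the left side is at least $-e^{-k}$. The bracket is $O(1)$, so averaging proves (c).

(d) Given $v$, the indicators in $\Gamma(w)$ and $\Gamma(z)$ differ with probability equal to the angle between $w^v$ and $z^v$ divided by $\pi$. This is at most $|w^v-z^v|/|w^v|\le|w^v-z^v|/q$, a bound that also holds when $z^v=0$. Average over $v$ and apply the Cauchy–Schwarz inequality. ∎

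Call an initial vector $w_0=q_0u+p_0a+r_0$ *good* if the following two conditions hold.

- $q_0\ge\sigma_0/\sqrt N$, $\ |p_0|\le\sigma_0/100$ and $|w_0|\le1.1\sigma_0$.
- Outside a set of $v$ of probability $e^{-k}$, the projection of $w_0^v$ on the plane of $u^v,a^v$ has norm at most $\sigma_0/8$, and the orthogonal part has norm at least $\sigma_0/2$.

For fixed $v$, the coordinates of $w_0^v$ are independent Gaussians of variance at most $\sigma_0^2/n$, and the $n$ context coordinates have variance at least $\sigma_0^2/(2n)$. The two norm bounds in the second condition therefore fail with probability at most $Ce^{-cn}$. By Markov's inequality, that condition fails with probability at most $Ce^{k-cn}$. The bound on $q_0$ holds with probability above $0.15$, and the other two bounds fail with probability at most $Ce^{-cN}$. Thus $w_0$ is good with probability at least $1/10$.

**Lemma 4.** *Let $z:[0,N]\to\mathbb R^N$ be absolutely continuous, with $z(0)=w_0$ good. Suppose that*

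$$|\dot z-\Gamma(z)+z|\le N^{-10}$$

*at almost every time at which $\langle z,u\rangle\ge N^{-5}$. Then $|z(N)|\ge\sigma_0^2$ and $\langle z(N),u\rangle/|z(N)|\ge\sqrt{1-\beta^2}$, where $\beta=B^{-4}$.*

*Proof.* Write $z=qu+pa+r$. We argue up to the first time at which $q=N^{-5}$. The estimates below give $q\ge N^{-4}$, so this time does not occur. Since $|\Gamma|\le2$, we have $|z|\le3$ throughout.

*Initial phase.* For $t\le t_1=1/100$, let $\bar z(t)=e^{-t}w_0+\zeta(1-e^{-t})a$. As long as $|z-\bar z|\le N^{-8}$, we have $|z^v-\bar z^v|\le N^{-7}$ for all $v$. Outside the exceptional set of $v$, the planar part of $z^v$ then has norm at most $0.4\sigma_0$, and the orthogonal part has norm at least $0.4\sigma_0$. Lemma 2(b) and Eq. (13) give

$$|\Gamma(z)-\zeta a|\le\big(\mathbb E_v|\Gamma^\circ(z^v)|^2\big)^{1/2}\le3e^{-k/2}.$$

It follows that $|z-\bar z|\le2N^{-10}t$, so the comparison remains valid until $t_1$. At that time $p\ge\sigma_0/5$ and $|z|\le2\sigma_0$. Hence

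$$\mathcal L(z(t_1))\ge5\sigma_0^2-2\sigma_0^2-6\sigma_0e^{-k/2}\ge2.5\sigma_0^2.$$

*The norm stays away from zero.* Since $|\dot z-\nabla\mathcal L|\le N^{-10}$, we have $\dot{\mathcal L}\ge-N^{-20}/4$. Thus $\mathcal L\ge2\sigma_0^2$ after time $t_1$. As $\mathcal L\le2|z|$, this gives $|z|\ge\sigma_0^2$.

*Approach to the plane.* Lemma 3(a) gives $\dot q\ge-q-2N^{-10}$. Until time $t_2=\log n$, we therefore have $q\ge q_0/n-2N^{-10}\ge N^{-2}$. Lemma 3(b) gives

$$\frac{d}{dt}|r|\le-|r|+\frac2{\sqrt n}+N^{-10}.$$

After time $t_2$, it follows that $|r|\le3/\sqrt n\le\zeta^4|z|$.

*Motion along the ridge.* Let $\chi=q/|z|$, so that $\chi(t_2)>N^{-3}$. We have $\dot\chi=\langle\dot z,u-\chi z/|z|\rangle/|z|$, in which the weight decay cancels. Note that $c\varepsilon\lambda^{-3}\beta^2\ge8\zeta$, since the left side is at least a constant times $B^{-9.5}$. Whenever $t\ge t_2$ and $N^{-3}\le\chi\le\sqrt{1-\beta^2}$, Lemma 3(c) gives

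$$\dot\chi\ge\frac{6\zeta\chi-2N^{-10}}{|z|}\ge\zeta\chi.$$

So $\chi$ stays above $N^{-3}$, reaches $\sqrt{1-\beta^2}$ by time $t_2+3\zeta^{-1}\log N\le N$, and does not fall below that value afterwards. In this phase $q\ge N^{-3}\sigma_0^2\ge N^{-4}$. ∎

*Proof of Theorem 1.* Every training input satisfies $|x|\le N^2$, except with total probability at most $e^{-N/2}$. On this event, and with the weight bounds below, clipping is never active. We may therefore analyze both variants without clipping.

*SGD follows the flow.* Let $\Delta=N^{-72}$. The iterates of hidden neuron $j$ satisfy

$$w^{(i+1)}=w^{(i)}+\Delta\big(A_i-w^{(i)}\big),\qquad A_i=\frac{2\operatorname{sign}(o_j)}{1+e^{yF(x)}}\,y\,\mathbf 1_{\langle w^{(i)},x\rangle>0}\,x+\text{noise}.$$

Conditionally on the past, $A_i$ has a mean $\bar A_i$ with $|\bar A_i|\le3$, and second moment at most $N^8$. Let $X_i=\Delta\sum_{l<i}(A_l-\bar A_l)$. Doob's inequality gives

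$$\Pr\Big[\max_i|X_i|>N^{-30}\Big]\le N^{60}\cdot N^{73}\Delta^2N^8=N^{-3}.$$

With probability at least $1-1/N$, all neurons satisfy $\max_i|X_i|\le N^{-30}$ and start with norm at most 1. We work on this event.

Let $z(t)$ interpolate the points $z(i\Delta)=w^{(i)}-X_i$ linearly. The recursion

$$z((i+1)\Delta)=(1-\Delta)z(i\Delta)+\Delta(\bar A_i-X_i)$$

shows that all hidden weight vectors have norm at most 5. Consequently $(\mathbb EF^2)^{1/2}\le C\kappa m$.

For $o_j>0$, use $|2/(1+e^{yF})-1|\le|F|/2$, the identity $f(1+fG)=f+G$, and Eq. (10). They give $|\bar A_i-\Gamma(w^{(i)})|\le CN^{-11}$. During the $i$-th time step, $\dot z=\bar A_i-w^{(i)}$ and $|z-w^{(i)}|\le2N^{-30}$. By Lemma 3(d), the differential inequality of Lemma 4 holds.

*Pruning.* Call a neuron good if $o_j>0$ and its initial weight vector is good. Neurons are good independently, each with probability at least $1/20$. By Lemma 4, the final direction of a good neuron is within $2\beta<1/(2\sqrt k)$ of $u$. Its $k$ largest weights are therefore exactly those on the support of $u$. After pruning, its direction is within $4\beta$ of $u$, and its norm is at least $\sigma_0^2/2$. The pruned network has at most $m(k+1)\le B^6$ connections.

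*Retraining.* Take the triangle wave with values $-(-1)^l$ at the points $l\pi/\lambda$. Its sign is $-\operatorname{sign}\cos\lambda t$. Let $\Lambda$ agree with this wave between a zero in $[-R-1,-R]$ and a zero in $[R,R+1]$, and vanish elsewhere. Then

$$\Lambda(t)=\sum_l\alpha_l\operatorname{relu}(t-s_l),$$

with $O(B)$ knots $s_l$, spaced at least $\pi/(2\lambda)$ apart, and $|\alpha_l|=O(\sqrt B)$.

On the support of $\Lambda$, the variable $y\Lambda(\langle u,x\rangle)=|\Lambda(\langle u,x\rangle)|$ has bounded density. The complement of the support has probability $O(1/B)$. Hence the predictor $B\Lambda(\langle u,x\rangle)$ has cross-entropy error $O(1/B)$.

For a given knot, each neuron is good and has $|t_j-s_l|\le\beta$ with probability at least $c\beta/R=cB^{-4.5}$. All knots are thus matched, by distinct neurons, except with probability $CBe^{-c\sqrt B}$. Give one matching neuron per knot the output weight $o_j^*=B\alpha_l/|w_j|$, and give all others weight zero. The resulting network differs from $B\Lambda(\langle u,x\rangle)$ by $O(B^{2.5}\beta)$ in $L^2$. Its cross-entropy error is therefore $O(1/B)$.

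Step 4 is a convex problem. Averaged SGD with $t$ steps, learning rate $\eta$ and gradients of second moment at most $H^2$ has expected excess error at most $|o^*-o|^2/(2\eta t)+\eta H^2/2$ over $o^*$, where $o$ is the starting point (Nemirovski et al., 2009). Here $|o^*-o|\le N$ and $H^2\le N^8$, so the excess is at most $1/N$.

The classification error is at most the cross-entropy error divided by $\log2$. Adding the failure probabilities gives expected test error $O(1/B)=O(\varepsilon/k)\le\varepsilon$. ∎

## C Analysis of learners with bounded resources

We first prove two inequalities, one for each kind of wave described in Section 4. We then apply them to a single example, and finally sum over the examples.

In this appendix, $1<p\le2$ and $p'$ are conjugate exponents, and all $L^p$ norms refer to probability measures. We use two facts from Beckner (1975, Lemmas 1 and 2).

1. For $p\le q$, the $L^p\to L^q$ norm of a tensor product of integral operators is at most the product of their norms.
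2. For complex $A_0,A_1$, a uniformly random sign $\sigma$, and $0\le t\le\sqrt{p-1}$,

$$\|A_0+itA_1\sigma\|_{p'}\le\|A_0+A_1\sigma\|_p. \tag{14}$$

Beckner states Eq. (14) for $t=\sqrt{p-1}$. Smaller values follow because the left side is even and convex in $t$.

**Lemma 5.** *There is an absolute constant $c_1>0$ such that, if $p'\le c_1d/k$ and $|\omega|\ge3\sqrt k$, every function $\Phi$ of the signal inputs satisfies*

$$\Big(\mathbb E_u\big|\mathbb E_{x'}[\Phi(x')e^{i\omega\langle u,x\rangle}]\big|^2\Big)^{1/2}\le e^{-3k}\|\Phi\|_p.$$

*Proof.* The operator is a tensor product over the $k$ blocks, so it suffices to bound its norm on one block by $e^{-3}$. Put $\theta=\omega/\sqrt k$. The variables $Y_j=e^{i\theta x_j}-e^{-\theta^2/2}$ are independent, centered and bounded by 2. Hoeffding's inequality gives $\|\sum_j\alpha_jY_j\|_{p'}\le C\sqrt{p'}\,|\alpha|$. By duality,

$$\Big(\sum_j|\mathbb E[\Phi Y_j]|^2\Big)^{1/2}\le C\sqrt{p'}\,\|\Phi\|_p.$$

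A block has $d/k$ coordinates. Its operator norm is therefore at most $e^{-9/2}+C\sqrt{p'k/d}$, which is at most $e^{-3}$ for small $c_1$. ∎

By Eq. (4), we may assume $c_1d/k\ge2$.

**Lemma 6.** *Let $V=1$, $0<\theta\le\pi/4$, $p=1/\cos^2\theta$ and $|\omega|\ge\theta\sqrt n$. Every function $\Phi$ of the context inputs satisfies*

$$\Big(\mathbb E_a\big|\mathbb E_{x''}[\Phi(x'')e^{i\omega\langle a,x\rangle}]\big|^{p'}\Big)^{1/p'}\le e^{-n/(12p')}\|\Phi\|_p.$$

*Proof.* First let $\omega=\theta\sqrt n$, and write $a_j=\sigma_j/\sqrt n$. Condition on all magnitudes $|x_j|$, and on the signs of those $x_j$ with $|x_j|>1$. The latter coordinates contribute a factor of modulus one. On each remaining coordinate, the operator acts by

$$A_0+A_1\operatorname{sign}x_j\ \longmapsto\ \cos(\theta|x_j|)\,\big(A_0+i\tan(\theta|x_j|)A_1\sigma_j\big).$$

Since $\tan\theta=\sqrt{p-1}$, Eq. (14) applies. The conditional operator thus has norm at most $\Pi=\prod_{|x_j|\le1}\cos(\theta x_j)$. By the inequalities of Minkowski and Hölder, the full operator has norm at most $(\mathbb E\,\Pi^{p'})^{1/p'}$.

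Now $p'=1/\sin^2\theta\ge\theta^{-2}$, and $\cos t\le e^{-t^2/2}$ for $|t|\le\pi/2$. Hence, for standard Gaussian $g$,

$$\mathbb E\,\Pi^{p'}\le\Big(1-\mathbb E\big[(1-e^{-g^2/2})\mathbf 1_{|g|\le1}\big]\Big)^n\le(1-0.086)^n\le e^{-n/12}.$$

For general $\omega$, write $x''=t\xi_1+\sqrt{1-t^2}\,\xi_2$ with $t=\theta\sqrt n/\omega$ and independent standard Gaussians $\xi_1,\xi_2$. Conditionally on $\xi_2$, the first case applies up to a factor of modulus one. The inequalities of Minkowski and Jensen finish the proof. ∎

From now on, $\mathbb E_0$ also averages over an independent uniform label. With respect to this reference measure, $P_{a,u}$ has density

$$D_{a,u}=(1+yf)(1+fG)/Z.$$

Let $P_a$ be the distribution with density $D_a=1+\zeta yG_2$. It does not depend on $u$. Since $f^2=1$,

$$ZD_{a,u}-D_a=f\,(y+\zeta G_2)+\varepsilon G_1\,(y+f). \tag{15}$$

For a fixed $\omega$ with $|\omega|\ge3\sqrt k$, we distinguish two kinds of functions.

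- A *teacher wave* is $\psi=A(a,x'',y)\,e^{i\omega\langle u,x\rangle}$ with $|A|\le1$.
- A *key wave* is $\psi=A(u,x',y)\,e^{i\omega\langle a,x\rangle}$ with $|A|\le1$.

Insert Eq. (8), truncated at $|j|\le e^{2k}$, into Eq. (15), and use $G_1=-\int e^{2i\lambda\langle e_\tau,x\rangle}d\mu$. The first product in Eq. (15) consists of teacher waves. By Eq. (9), every frequency vector in the second product has length at least $\lambda$. Its component along $u$ or along $a$ therefore has magnitude at least $\lambda/2=3\sqrt k$. Together with Eq. (10), this gives

$$D_{a,u}-D_a=\int\psi\,d\mathfrak m(\psi)+\mathcal R,\qquad\|\mathfrak m\|\le Ck,\qquad\mathbb E_0|\mathcal R|\le Ce^{-k}. \tag{16}$$

Here $\mathfrak m$ is a signed measure on waves of the two kinds, and it does not depend on $a$ or $u$.

In state $s$, the learner observes the next example through a Markov kernel $Q_s$. Random choices can be included in the state for types (I) and (II). For type (III), the observation is the next state itself. Write $\|Q_s[\psi]\|$ for the total variation norm of the complex measure $\mathbb E_0[\psi(x,y)Q_s(\cdot\mid x,y)]$. It is at most $\mathbb E_0|\psi|$.

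**Lemma 7.** *Consider a learner of type (I), or a learner of type (II) or (III) with $V=1$ and $d=n$. Let $a,u$ be independent and uniform, and let $s$ be the state after any fixed number of examples from $P_a$. Every teacher wave or key wave $\psi$ satisfies*

$$\mathbb E_{a,u,s}\|Q_s[\psi]\|\le Ce^{-k/100}.$$

*Proof.* The teacher $u$ is independent of $(a,s)$, whereas $s$ may depend on $a$.

*Type (I).* For a map $\varphi$, the observation has density $L_\nu(x,y)=\exp(\langle\nu,\varphi\rangle-|\varphi|^2/2)$ with respect to the standard Gaussian distribution of $\nu$. We have $\mathbb E_\nu L_\nu^2=e^{|\varphi|^2}\le e$, and

$$\|Q_s[\psi]\|^2\le W(\varphi,\psi):=\mathbb E_\nu\big|\mathbb E_0[L_\nu\psi]\big|^2.$$

For a teacher wave, apply Lemma 5 with $p=2$ to $\Phi=\mathbb E_{x'',y}[L_\nu A]$. This gives $\mathbb E_uW\le e^{1-6k}$.

For a key wave, fix $u$ and $\varphi$. Suppose that two keys $a,\tilde a$ differ in more than $M/4$ positions, and let $\delta_i$ be the fraction of differences in group $i$. Then $\sum_i\delta_i>n/4$, and

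$$0\le\mathbb E_0\,e^{i\omega\langle a-\tilde a,x\rangle}=\prod_{i=1}^n\big(1-\delta_i(1-e^{-2\omega^2/n})\big)\le\exp\Big(-\frac n4(1-e^{-18k/n})\Big)\le e^{-2k}.$$

Call a key *visible* to $\varphi$ if $W>2e^{1-2k}$. Take $l$ visible keys whose pairwise Hamming distances exceed $M/4$. The Gram matrix of their exponentials $e^{i\omega\langle a,x\rangle}$ has norm at most $1+le^{-2k}$. Apply this bound to their inner products with $L_\nu A$, and average over $\nu$. This yields

$$2le^{1-2k}\le e\,(1+le^{-2k}),\qquad\text{so that}\qquad l\le e^{2k}.$$

A maximal such set shows that the visible keys are covered by at most $e^{2k}$ Hamming balls of radius $M/4$. Each ball has probability at most $e^{-M/8}$. The probability that $a$ is visible to some $\varphi\in\mathcal F$ is therefore at most

$$2^{M/16}\,e^{2k-M/8}\le e^{-k}.$$

For all other keys, $\|Q_s[\psi]\|\le3e^{-k}$ in every state $s$.

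*Type (II).* At most $0.98n$ inputs are read. At least $n/50$ signal inputs and $n/50$ context inputs remain unread. For a key wave, integration over the unread context inputs gives a factor at most $e^{-\omega^2/100}$.

For a teacher wave, let $\delta_l$ be the unread fraction of block $l$, so that $\sum_l\delta_l\ge k/50$. Integration over the unread signal inputs, followed by averaging over $u$, gives the bound

$$\prod_{l=1}^k\big(1-\delta_l(1-e^{-\omega^2/(2k)})\big)\le e^{-k/100}.$$

*Type (III).* Let $\ell\le c_0N$ be the number of bits of memory. If at most $2^\ell$ nonnegative functions $\Phi_j$ sum to one, then

$$\sum_j\|\Phi_j\|_p\le\sum_j(\mathbb E\,\Phi_j)^{1/p}\le2^{\ell/p'}. \tag{17}$$

For a teacher wave, fix $a,s,x'',y$. Apply Lemma 5 with $p'=c_1d/k$ to each function $Q_s(s'\mid\cdot)$ of $x'$, and sum over the next state $s'$. By Eq. (17), the result is at most $e^{-3k}2^{\ell/p'}\le e^{-2k}$ for small $c_0$.

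For a key wave, fix $u,x',y$. Take $\theta=3\sqrt{k/n}$ and $p=1/\cos^2\theta$, and write $\pi_s(a)=\Pr[s\mid a]$. Hölder's inequality in $a$ and Lemma 6 give

$$\sum_{s,s'}\mathbb E_a\Big[\pi_s(a)\,\big|\mathbb E_{x''}[Q_s(s'\mid x,y)e^{i\omega\langle a,x\rangle}]\big|\Big]\le e^{-n/(12p')}\sum_s\|\pi_s\|_p\sum_{s'}\|Q_s(s'\mid\cdot)\|_p.$$

Both families of functions on the right sum to one. By Eq. (17), the right side is at most $(4^\ell e^{-n/12})^{1/p'}$. For $c_0\le1/100$ we have $\ell\le n/50$, and $n/p'=n\sin^2\theta\ge4.5k$. The bound is thus at most $e^{-k/5}$. In both cases, averaging over the fixed variables bounds $\mathbb E\|Q_s[\psi]\|$ by the triangle inequality. ∎

**Theorem 2.** *Assume Eq. (4), and let $a,u$ be independent and uniform. Every learner of type (I) that receives at most $e^{k/200}$ examples from $P_{a,u}$ has expected test error at least $1/2-\varepsilon$. If $V=1$ and $d=n$, the same holds for learners of types (II) and (III).*

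*Proof.* Consider runs in which the first $t$ examples come from $P_a$ and the remaining ones from $P_{a,u}$. The runs for $t$ and $t+1$ differ in the distribution of one example. Just before this example, the state $s$ has been generated entirely from $P_a$. All later steps apply the same Markov kernels in both runs, and so cannot increase total variation distance.

By Eq. (16) and Lemma 7, the distance between the two output distributions, averaged over $a$ and $u$, is at most

$$\mathbb E_{a,u,s}\|Q_s[D_{a,u}-D_a]\|\le Cke^{-k/100}.$$

Summing over $t$ shows that the outputs under $P_{a,u}$ and under $P_a$ have average distance at most $Cke^{-k/200}\le\varepsilon/10$.

A classifier $\hat y$ with values in $\{-1,1\}$ has test error

$$\tfrac12\Big(1-\mathbb E_0[(f+G)\hat y]/Z\Big)$$

on $P_{a,u}$. If $\hat y$ was trained on $P_a$, it is independent of $u$. Eq. (8) and Lemma 5 with $p=2$ then give $\mathbb E|\mathbb E_0[f\hat y]|\le Ce^{-k}$. Since $|G|\le1.1\varepsilon$, its expected test error is at least $1/2-0.6\varepsilon$. Training on $P_{a,u}$ changes this expectation by at most $\varepsilon/10$, which proves the theorem. ∎
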